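# GLOBALLY UNIQUELY SOLVABLE SEMIDEFINITE LCPS: A SPECTRAL CHARACTERIZATION AND A CONVERGENT PATH-FOLLOWING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The P, P$_*$ and P$_0$ classes of linear complementarity theory are extended to semidefinite problems whose linear map $L$ need not be monotone or of Cartesian type. We prove that the problem has exactly one solution for every constant term if and only if, for $X\ne0$, the product $XL(X)$ is never similar to a negative semidefinite matrix. The solution is in addition Lipschitzian in the constant term if and only if this product always has an eigenvalue outside $(-\infty,0]$. A local form of the second test characterizes strong regularity of $C^1$ semidefinite complementarity systems. We give a path-following algorithm that converges globally for every map passing the first test. The eigenvalues of $XL(X)$ also define a handicap $\kappa$, which is finite for every map passing the second. If $\kappa$ is finite and the problem has a solution pair of order $n$ with spectral norms at most $\sigma$, where $\sigma\ge1$, then $O((1+\kappa)^2n\sigma^2\lceil\log(1/\varepsilon)\rceil)$ Newton systems reduce the gap and the residual by the factor $\varepsilon$. Strict feasibility is not needed.

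**Key words.** semidefinite linear complementarity problem, global unique solvability, strong regularity, handicap, path-following algorithm

**AMS subject classifications.** 90C33, 90C22, 90C31, 90C51

## 1. Introduction.

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with a fixed block-diagonal pattern. Given a linear map $L:\mathcal S\to\mathcal S$ and $Q\in\mathcal S$, the semidefinite linear complementarity problem (SDLCP) asks for $X$ with

$$X\succeq0,\quad Y=L(X)+Q\succeq0,\quad XY=0. \tag{1.1}$$

The map $L$ is called *globally uniquely solvable* (GUS) if (1.1) has exactly one solution for every $Q$. When all blocks have order one, (1.1) is the ordinary LCP.

For the LCP, the signs of the products $x_i(Mx)_i$ answer the basic questions. The P matrices are those for which the solution always exists and is unique, and it is then Lipschitzian in the constant term [6]. They also describe strong regularity [21]. The P$_0$ matrices are those for which the Newton systems of path-following methods are always nonsingular, and the P$_*(\kappa)$ matrices admit iteration bounds polynomial in $n$ and $\kappa$ [12]. Zhao and Li [24] combined the Chen–Harker–Kanzow–Smale (CHKS) function with Tikhonov regularization. Their algorithm converges for P$_0$ LCPs under a boundedness condition, and for P$_*$ LCPs whenever a solution exists.

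We briefly review what is known for the SDLCP. Gowda and Song [8] say that $L$ has the P-property if $XL(X)$ is not symmetric negative semidefinite for any $X\ne0$. This gives existence but not uniqueness. They showed that GUS is equivalent to the P-property together with cross commutativity, which is a condition on the solutions of (1.1) for all $Q$. Stronger algebraic conditions implying GUS appear in [9, 10]. Yang and Yuan [23] characterized GUS for one second-order cone, which covers one block of order two. Lipschitz continuity was studied for special maps in [1].

Path-following methods are available for monotone maps [13, 3], for Cartesian P and Cartesian P$_*(\kappa)$ maps [2, 15], and under the uniform nonsingularity condition of [4]. The Cartesian classes are defined through the traces of the diagonal blocks of $XL(X)$. With one block, they contain only monotone maps. To our knowledge, no algebraic characterization of GUS was known in general, and no path-following method was known to converge for all GUS maps.

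We show that the role of the products $x_i(Mx)_i$ is played by the eigenvalues of the *nonsymmetric* matrix $XL(X)$. Put

$$\Lambda(X,Y)=\sum_{i=1}^n|\lambda_i(XY)|,$$

where the eigenvalues may be complex.

DEFINITION 1.1. *The map $L$ is*

*(a) an* SP *(spectral P) map if $XL(X)$ has an eigenvalue outside $(-\infty,0]$ for every $X\ne0$;*

*(b) an* SP$_*(\kappa)$ *map, where $\kappa\ge0$, if*

$$(1+2\kappa)\langle X,L(X)\rangle+2\kappa\,\Lambda(X,L(X))\ge0\quad\text{for all }X\in\mathcal S; \tag{1.2}$$

*(c) an* SP$_0$ *map if $L(X)+WXW\ne0$ for all $X\ne0$ and $W\succ0$ in $\mathcal S$.*

The least $\kappa$ in (1.2) is the *handicap* of $L$. For the LCP, these are the classes P, P$_*(\kappa)$ and P$_0$. The monotone maps form SP$_*(0)$. Cartesian P maps are SP, and Cartesian P$_*(\kappa)$ maps are SP$_*(\kappa)$, because the trace of a block is the sum of its eigenvalues. Our results are as follows.

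i) $L$ is GUS exactly when $XL(X)$ is not *similar* to a negative semidefinite matrix for any $X\ne0$. It is GUS with a Lipschitzian solution map exactly when it is SP (Theorem 2.2).

ii) The CHKS Newton systems are always nonsingular exactly when $L$ is SP$_0$. A path-following algorithm converges for SP$_0$ maps under a boundedness condition, and hence for all GUS maps (Theorem 3.1).

iii) Strong regularity of a $C^1$ semidefinite complementarity system is equivalent to an eigenvalue condition on its linearization (Theorem 4.1).

iv) Every SP map has a finite handicap. For SP$_*(\kappa)$ maps the algorithm needs only solvability, and it has the iteration bound stated in the abstract (Theorem 5.1). This covers the generally nonmonotone maps $X\mapsto AXA^T$ with $A+A^T\succ0$ (Theorem 5.2).

Section 2 describes the differences of complementary pairs and proves i). The algorithm is analyzed in section 3, and strong regularity in section 4. Section 5 treats maps with a finite handicap. The examples in section 6 show, among other things, that Tikhonov regularization can destroy uniqueness in the SDLCP.

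*Notation.* We write $\langle X,Y\rangle=\operatorname{tr}XY$. The Frobenius norm and the operator norm it induces are denoted by $\|\cdot\|$, and the spectral norm by $\|\cdot\|_2$. Semidefinite matrices are understood to be symmetric, and $Z=Z_+-Z_-$ is the splitting of $Z\in\mathcal S$ into its positive and negative parts. The group $\mathcal G$ of invertible matrices with the given block pattern acts on pairs and on maps by

$$g\cdot(X,Y)=(gXg^T,\ g^{-T}Yg^{-1}),\qquad L_g(H)=g^TL(gHg^T)g .$$

The first action replaces $XY$ by $gXYg^{-1}$, so it preserves $\langle X,Y\rangle$ and $\Lambda(X,Y)$. The graph of $L_g$ is the image of the graph of $L$ under $g^{-1}$.

## 2. Complementary pairs and unique solvability.

We use three $\mathcal G$-invariant cones in $\mathcal S\times\mathcal S$:

$$\begin{aligned}
\mathcal C&=\{(X,Y):X\succeq0,\ Y\succeq0,\ XY=0\},\\
\mathcal N&=\{(X,Y):\text{all eigenvalues of }XY\text{ lie in }(-\infty,0]\},\\
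\mathcal D&=\{(X,Y)\in\mathcal N:XY\text{ is diagonalizable}\}.
\end{aligned}$$

Thus $(X,Y)\in\mathcal D$ means that $XY$ is similar to a negative semidefinite matrix. The cone $\mathcal N$ is closed. The map $Z\mapsto(Z_+,Z_-)$ is a homeomorphism of $\mathcal S$ onto $\mathcal C$.

LEMMA 2.1. *If $(X,Y)\in\mathcal D$, then there is $g\in\mathcal G$ such that $g\cdot(X,Y)=(\operatorname{diag}x,\operatorname{diag}y)$ with $x_iy_i\le0$ for all $i$. If $XY$ is also nonsingular, then $Y=-WXW$ for some $W\succ0$ in $\mathcal S$.*

*Proof.* Choose $g\in\mathcal G$ so that $gXYg^{-1}$ is diagonal. The two symmetric matrices in $g\cdot(X,Y)$ have a symmetric product, so they commute. An orthogonal element of $\mathcal G$ diagonalizes both, and we absorb it into $g$. The numbers $x_iy_i$ are the eigenvalues of $XY$. If all are negative, take $W=g^T\operatorname{diag}(\sqrt{-y_i/x_i})\,g$. □

The next result underlies all the characterizations in this paper.

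THEOREM 2.1. *The set $\mathcal C-\mathcal C$ equals $\mathcal D$, and its closure equals $\mathcal N$.*

*Proof.* It suffices to treat one block. A diagonal pair with $x_iy_i\le0$ is the difference of $(X_+,Y_+)\in\mathcal C$ and $(X_-,Y_-)\in\mathcal C$. By Lemma 2.1 and invariance, $\mathcal D\subseteq\mathcal C-\mathcal C$.

Conversely, let $(X,Y)=(X_1,Y_1)-(X_2,Y_2)$ with both pairs in $\mathcal C$. Put $A=X_1+X_2\succeq0$ and $B=Y_1+Y_2\succeq0$. Then

$$XY=-X_1Y_2-X_2Y_1=-AB .$$

It is classical that $AB$ is diagonalizable with nonnegative eigenvalues. Indeed, let $F=A^{1/2}BA^{1/2}$, and let $p(t)$ be the product of $t-\lambda$ over the distinct positive eigenvalues $\lambda$ of $F$. The matrix $p(F)$ vanishes on the range of $F$, which contains the range of $A^{1/2}B$. Hence $AB\,p(AB)=A^{1/2}p(F)A^{1/2}B=0$, and $tp(t)$ has simple nonnegative roots. This proves $\mathcal C-\mathcal C=\mathcal D$.

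It remains to show that $\mathcal N\subseteq\operatorname{cl}\mathcal D$. We use induction on $n$, the case $n=1$ being clear. Perturbing the diagonal entries in Lemma 2.1 shows that every pair in $\mathcal D$ is a limit of pairs whose product has distinct negative eigenvalues. Let $(X,Y)\in\mathcal N$.

Case (i): $X$ or $Y$ is singular. Since $YX=(XY)^T$, we may assume that $X$ is singular. After an orthogonal change of basis,

$$X=\begin{pmatrix}X'&0\\0&0\end{pmatrix},\quad Y=\begin{pmatrix}Y'&y\\y^T&\eta\end{pmatrix},\quad XY=\begin{pmatrix}X'Y'&X'y\\0&0\end{pmatrix}.$$

The eigenvalues of $X'Y'$ lie in $(-\infty,0]$. By induction, an arbitrarily small change of $(X',Y')$ makes them distinct and negative. The full product then has $n$ distinct nonpositive eigenvalues, so the changed pair lies in $\mathcal D$.

Case (ii): $X$ and $Y$ are nonsingular. Let $\lambda<0$ be the largest eigenvalue of $XY$. The pair $(X,Y-\lambda X^{-1})$ lies in $\mathcal N$, and its second member is singular. By case (i), it is a limit of pairs $(X_j,Y_j)\in\mathcal D$. For large $j$, the pair $(X_j,Y_j+\lambda X_j^{-1})$ is defined and has product $X_jY_j+\lambda I$, so it lies in $\mathcal D$. These pairs converge to $(X,Y)$. □

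THEOREM 2.2. *Let $L:\mathcal S\to\mathcal S$ be linear.*

*(i) $L$ is GUS if and only if there is no $X\ne0$ for which $XL(X)$ is similar to a negative semidefinite matrix.*

*(ii) $L$ is GUS with a solution that is Lipschitzian in $Q$ if and only if $L$ is* SP.

*(iii) The solution set of (1.1) is convex (possibly empty) for every $Q$ if and only if $XL(X)=0$ whenever $XL(X)$ is similar to a negative semidefinite matrix.*

*Proof.* A pair $(X_i,Y_i)\in\mathcal C$ solves (1.1) for exactly one constant term, namely $Q_i=Y_i-L(X_i)$. The difference $(X,Y)$ of two such pairs satisfies

$$Q_1-Q_2=Y-L(X), \tag{2.1}$$

and by Theorem 2.1 these differences fill $\mathcal D$.

(i) By (2.1), the stated condition holds exactly when the map $Z\mapsto Z_--L(Z_+)$ is injective on $\mathcal S$. In that case its range is open, by invariance of domain. The range is also a cone containing $0$, so it is all of $\mathcal S$. Bijectivity of this map is the GUS property.

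(ii) Let $L$ be SP. It is GUS by (i). On the closed cone $\mathcal N$, the linear map $Y-L(X)$ vanishes only at the origin. By compactness there is $c$ such that

$$\|X\|\le c\,\|Y-L(X)\|\quad\text{for all }(X,Y)\in\mathcal N. \tag{2.2}$$

By (2.1), $c$ is a Lipschitz constant for the solution. Conversely, a Lipschitz constant $c$ gives the inequality in (2.2) on $\mathcal D$, and hence on $\operatorname{cl}\mathcal D=\mathcal N$. Thus $(X,L(X))\in\mathcal N$ forces $X=0$.

(iii) The differences of two solution pairs for a common $Q$ are exactly the pairs $(X,L(X))\in\mathcal D$. For two such solutions and $0<t<1$,

$$\langle tX_1+(1-t)X_2,\ tY_1+(1-t)Y_2\rangle=-t(1-t)\operatorname{tr}XL(X).$$

So the segment between them consists of solutions exactly when this trace vanishes. A diagonalizable matrix with nonpositive eigenvalues has trace zero only if it is zero. □

*Remark 2.1.* The condition in (i) says that every $L_g$ has the P-property. Its necessity already follows from [8] and the invariance of GUS under $\mathcal G$ [10]. The closest sufficient condition known to us is the P$_2$-property, which requires the P-property of all principal subtransformations of all $L_g$ [9]. Part (iii) extends the characterization of column sufficient matrices [6].

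## 3. A path-following algorithm and its global convergence.

For $\mu>0$, the CHKS smoothing of (1.1) is

$$G_\mu(X,Y)=\begin{pmatrix}X+Y-\big((X-Y)^2+4\mu I\big)^{1/2}\\ Y-L(X)-Q\end{pmatrix}.$$

PROPOSITION 3.1. *The following are equivalent, and they hold for every GUS map.*

*(a) $L$ is* SP$_0$.

*(b) $I+L_g$ is nonsingular for every $g\in\mathcal G$.*

*(c) The Jacobian of $G_\mu$ is nonsingular at every $(X,Y)$, for every $\mu>0$.*

*Proof.* With $X=gHg^T$ and $W=(gg^T)^{-1}$, the equation $H+L_g(H)=0$ becomes $L(X)+WXW=0$. Hence (a) and (b) are equivalent.

The map $U\mapsto U-\mu U^{-1}$ is a diffeomorphism of the positive definite cone onto $\mathcal S$. Its derivative is $H\mapsto H+WHW$, where $W=\sqrt\mu\,U^{-1}$. The first component of $G_\mu$ equals $2(X-U)$, where $U-\mu U^{-1}=X-Y$. Its derivative therefore vanishes on $(H,K)$ exactly when $H+WHW=H-K$. So the kernel of the Jacobian is given by $K=L(H)=-WHW$. Every $W\succ0$ arises in this way, so (a) and (c) are equivalent.

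Finally, $X(-WXW)$ is similar to $-(W^{1/2}XW^{1/2})^2$. By Theorem 2.2(i), a GUS map satisfies (a). □

Let $R=I-L(I)-Q$. We follow the solutions of

$$X\succ0,\quad XY=\theta I,\quad Y=L(X)+Q+\theta R \tag{3.1}$$

as $\theta$ decreases from $1$, where $X=Y=I$. This is the homotopy $G_\theta(X,Y)=(0,\theta R)$. Unlike the homotopy of [24], it has no Tikhonov term. Example 6.2 gives the reason.

ALGORITHM 3.1. Let $\varepsilon\in(0,1)$ be given, and set $\gamma=1/2$.

*Step 1 (Start a run).* Set $X^0=Y^0=I$, $\theta_0=1$ and $k=0$.

*Step 2 (Newton step).* If $\theta_k\le\varepsilon$, output $(X^k,Y^k)$ and stop. Otherwise put $X=X^k$ and $\theta_{k+1}=(1-\gamma)\theta_k$, and find $\Delta\in\mathcal S$ such that

$$L(X+\Delta)+Q+\theta_{k+1}R=\theta_{k+1}\big(X^{-1}-X^{-1}\Delta X^{-1}\big). \tag{3.2}$$

Let $D^k=X^{-1/2}\Delta X^{-1/2}$.

*Step 3 (Test).* If $\|D^k\|>1/2$, replace $\gamma$ by $\gamma/2$ and go to step 1.

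*Step 4 (Update).* Set $X^{k+1}=X+\Delta$ and $Y^{k+1}=L(X^{k+1})+Q+\theta_{k+1}R$. Increase $k$ by one and go to step 2.

Equation (3.2) is the usual linearization of $Y=\theta X^{-1}$; for the LCP see, for example, [16]. We measure the distance from (3.1) by

$$E^k=\theta_k^{-1}(X^k)^{1/2}Y^k(X^k)^{1/2}-I,$$

and we define

$$\mathcal T=\{(X,Y,\theta):X,Y\succeq0,\ 0<\theta\le1,\ Y=L(X)+Q+\theta R,\ \langle X,Y\rangle\le n\theta\}.$$

PROPOSITION 3.2. *Let $L$ be* SP$_0$. *Then the algorithm is well defined. In each run, $X^k\succ0$, $-\frac14I\preceq E^k\preceq0$ and $(X^k,Y^k,\theta_k)\in\mathcal T$. Moreover, $E^0=0$, and $\|E^{k+1}\|\le\|D^k\|^2$ after each accepted step.*

*Proof.* Suppose $X=X^k\succ0$, and put $g=\theta_{k+1}^{-1/4}X^{1/2}$. Multiplying (3.2) on both sides by $X^{1/2}$ and dividing by $\theta_{k+1}$ gives

$$(I+L_g)D^k=\frac{\gamma\,(X^{1/2}RX^{1/2}-I)-E^k}{1-\gamma}. \tag{3.3}$$

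This has a unique solution by Proposition 3.1. If the step is accepted, then

$$X^{k+1}=X^{1/2}(I+D^k)X^{1/2}\succ0,\qquad Y^{k+1}=\theta_{k+1}X^{-1/2}(I-D^k)X^{-1/2}\succ0 .$$

Their product is similar to $\theta_{k+1}(I-(D^k)^2)$. Hence the symmetric matrix $E^{k+1}$ has the same eigenvalues as $-(D^k)^2$. All the assertions follow by induction. □

CONDITION 3.1. *The set $\mathcal T$ is bounded.*

PROPOSITION 3.3. *Condition 3.1 holds for every $Q$ if $X=0$ is the only solution of (1.1) with $Q=0$. In particular, it holds for GUS maps.*

*Proof.* If $\mathcal T$ is unbounded, it contains a sequence with $\|X_j\|\to\infty$. An accumulation point $X$ of $X_j/\|X_j\|$ satisfies $X\succeq0$, $L(X)\succeq0$ and $\langle X,L(X)\rangle\le0$. It is a nonzero solution for $Q=0$. □

THEOREM 3.1. *Let $L$ be* SP$_0$, *and let Condition 3.1 hold. For each $\varepsilon\in(0,1)$, Algorithm 3.1 stops after finitely many steps with*

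$$X,Y\succ0,\qquad\langle X,Y\rangle\le n\varepsilon,\qquad\|Y-L(X)-Q\|\le\varepsilon\|R\|. \tag{3.4}$$

*As $\varepsilon\to0$, the outputs stay bounded and all their accumulation points solve (1.1). In particular, if $L$ is GUS, then for every $Q$ the outputs converge to the solution.*

*Proof.* Fix $\varepsilon$. Every iterate at which (3.2) is solved belongs to

$$\mathcal K=\{(X,Y,\theta)\in\mathcal T:\theta\ge\varepsilon,\ X^{1/2}YX^{1/2}\succeq\tfrac34\theta I\}.$$

This set is compact, and $X$ is nonsingular on it. Since $\gamma\le1/2$, the matrices $g$ in (3.3) lie in a compact subset of $\mathcal G$. On this subset $(I+L_g)^{-1}$ is bounded. Thus there is $c\ge1$, the same for all runs, such that

$$\|D^k\|\le c\,(\gamma+\|E^k\|).$$

Put $\beta=1/(2c)$, and consider a run with $\gamma\le\beta^2$. If $\|E^k\|\le\beta^2$, then $\|D^k\|\le2c\beta^2=\beta\le1/2$. The step is accepted, and $\|E^{k+1}\|\le\beta^2$. Since $E^0=0$, no step of this run is rejected. Every run is finite, so the algorithm stops.

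The output lies in $\mathcal T$ with $\theta\le\varepsilon$. This gives (3.4), boundedness, and the claim on accumulation points. The last assertion follows from Propositions 3.1 and 3.3. □

## 4. Local behavior of solutions.

Theorem 2.1 also applies to nonlinear problems. Let $\Phi:\mathcal S\times\mathcal S\times R^p\to\mathcal S\times R^p$ be continuously differentiable, and consider

$$\Phi(X,Y,z)=q,\qquad(X,Y)\in\mathcal C. \tag{4.1}$$

This includes nonlinear semidefinite complementarity problems, where $\Phi=Y-F(X)$. It also includes the KKT systems of smooth variational inequalities with semidefinite constraints. A solution $\bar u=(\bar X,\bar Y,\bar z)$ for $q=0$ is *strongly regular* if, for all small $q$, (4.1) has exactly one solution in a fixed neighborhood of $\bar u$, and this solution is Lipschitzian in $q$.

THEOREM 4.1. *Let $P$ be the orthogonal projector onto $\ker(\bar X+\bar Y)$. The solution $\bar u$ is strongly regular if and only if $(H,K,w)=0$ is the only element of $\mathcal S\times\mathcal S\times R^p$ such that $\Phi'(\bar u)(H,K,w)=0$ and*

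$$\bar XK+H\bar Y=0,\qquad\text{all eigenvalues of }PHPK\text{ lie in }(-\infty,0]. \tag{4.2}$$

*Proof.* Let $T$ be the closed cone of all limits of $(a_j-b_j)/t_j$, where $a_j,b_j\in\mathcal C$ tend to $(\bar X,\bar Y)$ and $t_j\downarrow0$.

We first show that $\bar u$ is strongly regular exactly when $\Phi'(\bar u)$ annihilates no nonzero element of $T\times R^p$. This is the argument of Kummer's inverse function theorem [14]. Since $\Phi$ is $C^1$, passing to limits of normalized differences shows that the latter property is equivalent to an estimate

$$\|u-u'\|\le c\,\|\Phi(u)-\Phi(u')\|\quad\text{for all }u,u'\in\mathcal C\times R^p\text{ near }\bar u .$$

Strong regularity implies such an estimate. Conversely, the estimate makes $\Phi$ locally injective on $\mathcal C\times R^p$, with a Lipschitzian inverse. This set is homeomorphic to $\mathcal S\times R^p$, so by invariance of domain the inverse is defined on a neighborhood of $0$.

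It remains to prove that $T$ is the set (4.2). Diagonalize $\bar X$ and $\bar Y$ by an orthogonal element of $\mathcal G$, and split the indices into three groups so that

$$\bar X=\operatorname{diag}(\bar A,0,0),\qquad\bar Y=\operatorname{diag}(0,0,\bar B),\qquad\bar A,\bar B\succ0 .$$

Subscripts $1,2,3$ refer to these groups. All matrices below respect the original block pattern. Let $\mathcal C_2$ and $\mathcal N_2$ be the cones $\mathcal C$ and $\mathcal N$ for the second group. For a matrix $N$ whose only nonzero parts are $N_{21},N_{31},N_{32}$, put

$$\Psi(N,A,B,U,V)=(I+N)\cdot\big(\operatorname{diag}(A,U,0),\ \operatorname{diag}(0,V,B)\big).$$

This pair lies in $\mathcal C$ if $A,B\succ0$ and $(U,V)\in\mathcal C_2$. At $\bar\pi=(0,\bar A,\bar B,0,0)$ it equals $(\bar X,\bar Y)$.

Conversely, let $(X,Y)\in\mathcal C$ be near $(\bar X,\bar Y)$. Set

$$A=X_{11},\quad B=Y_{33},\quad N_{21}=X_{21}A^{-1},\quad N_{31}=X_{31}A^{-1},\quad N_{32}=-B^{-1}Y_{32},$$

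and let $(\tilde X,\tilde Y)=(I+N)^{-1}\cdot(X,Y)\in\mathcal C$. The first block column of $\tilde X$ is $(A,0,0)$. Since $\tilde Y\tilde X=0$, the first block column of $\tilde Y$ vanishes. Also $\tilde Y_{32}=0$ and $\tilde Y_{33}=B$, so $\tilde X\tilde Y=0$ makes the third block column of $\tilde X$ vanish. Hence

$$(X,Y)=\Psi(N,A,B,\tilde X_{22},\tilde Y_{22}),\qquad(\tilde X_{22},\tilde Y_{22})\in\mathcal C_2,$$

and these parameters are smooth functions of $(X,Y)$.

Convergent difference quotients in $\mathcal C$ therefore give bounded difference quotients of the parameters. Passing to a subsequence and using Theorem 2.1, we see that every element of $T$ has the form

$$\Psi'(\bar\pi)(\dot N,\dot A,\dot B,U,V),\qquad(U,V)\in\mathcal N_2. \tag{4.3}$$

If $(U,V)=a-b$ with $a,b\in\mathcal C_2$, then (4.3) is the limit of the difference quotients of $\Psi$ at $\bar\pi+t(\dot N,\dot A,\dot B,a)$ and $\bar\pi+t(0,0,0,b)$, so it lies in $T$. Since $T$ is closed, Theorem 2.1 shows that $T$ consists of all pairs (4.3). Explicitly, they are

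$$H=\operatorname{diag}(\dot A,U,0)+\dot N\bar X+\bar X\dot N^T,\qquad K=\operatorname{diag}(0,V,\dot B)-\dot N^T\bar Y-\bar Y\dot N .$$

These are exactly the pairs for which $K_{11},K_{12},H_{23},H_{33}$ vanish, $\bar AK_{13}+H_{13}\bar B=0$, and $(H_{22},K_{22})\in\mathcal N_2$. This is (4.2). □

*Remark 4.1.* For blocks of order one and $\Phi=Y-F(X)$, Theorem 4.1 is Robinson's criterion [21]. In the semidefinite case, earlier characterizations use degree theory and generalized Jacobians [18], second-order conditions for optimization problems [22], or the Aubin property [17]. The Aubin property can be tested with the limiting normal cone computed in [7], which is a union over orthogonal matrices, index partitions and limits of divided differences. Condition (4.2) involves none of these auxiliary objects.

## 5. Special cases.

We now show that, for SP$_*(\kappa)$ maps, solvability implies Condition 3.1 and yields an explicit iteration bound. We need two properties of $\Lambda$. The first uses the minimal vector argument of Kempf and Ness [11].

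LEMMA 5.1. *(i) $\Lambda(X,Y)\le\|X\|\,\|Y\|$, and $\Lambda(X,Y)$ is the infimum of $\frac12(\|H\|^2+\|K\|^2)$ over $(H,K)\in\mathcal G\cdot(X,Y)$.*

*(ii) If $A,B\succ0$, $-A\preceq X\preceq A$ and $-B\preceq Y\preceq B$, then $\Lambda(X,Y)\le\langle A,B\rangle$.*

*Proof.* (i) By Weyl's inequality, $\Lambda(X,Y)$ is at most the sum of the singular values of $XY$, which is at most $\|X\|\,\|Y\|$.

Let $(H,K)$ minimize $\|H\|^2+\|K\|^2$ on the closure of the orbit. This closure is $\mathcal G$-invariant, and $\Lambda$ is constant on it. Differentiating along $g=I+tS$ gives $\langle S,H^2-K^2\rangle=0$ for all $S\in\mathcal S$, so $H^2=K^2$. Then $(HK)(HK)^T=H^4=(HK)^T(HK)$. Thus $HK$ is normal, and the moduli of its eigenvalues are the eigenvalues of $H^2$. Hence $\Lambda(H,K)=\|H\|^2=\|K\|^2$.

(ii) Take $W\succ0$ with $WAW=B$, and let $g=W^{1/2}$. Then $g\cdot(A,B)=(V,V)$ for some $V\succ0$. Put $(H,K)=g\cdot(X,Y)$. Since $V\pm H\succeq0$, we have $\|V\|^2-\|H\|^2=\langle V-H,V+H\rangle\ge0$, and likewise for $K$. By (i), $\Lambda(X,Y)\le\|V\|^2=\langle A,B\rangle$. □

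Part (ii) of the next result shows that the handicap measures exactly the worst inverse of a scaled Newton matrix. For the LCP it is due to Ma, Végh and Vladu [16, Theorem 1.1].

PROPOSITION 5.1. *(i) Every* SP *map is* SP$_*(\kappa)$ *for some $\kappa$.*

*(ii) $L$ is* SP$_*(\kappa)$ *if and only if, for every $g\in\mathcal G$, the map $I+L_g$ is nonsingular and*

$$\|(I+L_g)^{-1}\|\le\frac{1+2\kappa}{\sqrt{1+4\kappa}}. \tag{5.1}$$

*The right-hand side is at most $\sqrt{1+\kappa}$. In particular,* SP$_*(\kappa)$ *maps are* SP$_0$.

*Proof.* (i) We have $\operatorname{Re}\lambda+|\lambda|\ge0$, with equality only on $(-\infty,0]$. So the continuous function $\langle X,L(X)\rangle+\Lambda(X,L(X))$ has a positive minimum $m$ on the unit sphere. Then (1.2) holds with $\kappa=\|L\|/(2m)$.

(ii) Put $\rho=2\kappa/(1+2\kappa)$, so that the bound in (5.1) is $(1-\rho^2)^{-1/2}$. By Lemma 5.1(i), (1.2) is equivalent to

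$$\langle H,K\rangle\ge-\rho\,\|H\|\,\|K\|\quad\text{whenever }K=L_g(H),\ g\in\mathcal G. \tag{5.2}$$

This gives $\|H+K\|^2\ge(1-\rho^2)\|H\|^2$, which is (5.1). Conversely, (5.1) for $t^{1/4}g$ gives $\|H+tK\|^2\ge(1-\rho^2)\|H\|^2$ for all $t>0$. If $\langle H,K\rangle<0$, minimizing over $t$ yields (5.2). Finally, $(1+2\kappa)^2\le(1+\kappa)(1+4\kappa)$. □

THEOREM 5.1. *Let $L$ be* SP$_*(\kappa)$. *Then Condition 3.1 holds if and only if (1.1) is solvable. If $(X^*,Y^*)$ is a solution and $\sigma\ge\max\{1,\|X^*\|_2,\|Y^*\|_2\}$, then Algorithm 3.1 reaches (3.4) after solving at most*

$$1088\,(1+\kappa)^2\,n\,\sigma^2\,\lceil\ln(1/\varepsilon)\rceil$$

*systems (3.2), all runs included.*

*Proof.* Condition 3.1 implies solvability by Theorem 3.1. Conversely, let $(X^*,Y^*)$ be a solution and let $(X,Y,\theta)\in\mathcal T$. As is customary for infeasible interior-point methods [20], we compare with

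$$\hat X=\theta I+(1-\theta)X^*,\qquad\hat Y=\theta I+(1-\theta)Y^* .$$

Then $Y-\hat Y=L(X-\hat X)$. Since $X^*Y^*=0$, we have $X^*+Y^*\preceq\sigma I$, and hence $\langle\hat X,\hat Y\rangle\le n\sigma\theta$. Put

$$a=\langle X,Y\rangle+\langle\hat X,\hat Y\rangle\le2n\sigma\theta,\qquad b=\langle X,\hat Y\rangle+\langle\hat X,Y\rangle\ge\theta\operatorname{tr}(X+Y).$$

We have $\langle X-\hat X,Y-\hat Y\rangle=a-b$. Lemma 5.1(ii), with $A=X+\hat X$ and $B=Y+\hat Y$, gives $\Lambda(X-\hat X,Y-\hat Y)\le a+b$. Now (1.2) yields $b\le(1+4\kappa)a$, so

$$\operatorname{tr}(X+Y)\le8(1+\kappa)n\sigma. \tag{5.3}$$

This proves Condition 3.1.

Next let $(X,Y,\theta)$ be the $k$th iterate of a run, and define

$$F_1=\gamma\theta\,X^{-1/2}(I-X^*)X^{-1/2},\qquad F_2=\frac{\gamma}{1-\gamma}\,X^{1/2}(I-Y^*)X^{1/2}.$$

Because $R=(I-Y^*)-L(I-X^*)$, equation (3.3) can be written as

$$(I+L_g)(D^k+F_1)=F_1+F_2-\frac{\gamma I+E^k}{1-\gamma}. \tag{5.4}$$

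Both $I-X^*$ and $I-Y^*$ have spectral norm at most $\sigma$. Proposition 3.2 gives $\theta X^{-1}\preceq2Y$. By (5.3),

$$\|F_1\|+\|F_2\|\le\gamma\sigma\theta\operatorname{tr}X^{-1}+2\gamma\sigma\operatorname{tr}X\le16\gamma(1+\kappa)n\sigma^2 .$$

Put $c=\sqrt{1+\kappa}$. From (5.1) and (5.4),

$$\|D^k\|\le2c\big(\|F_1\|+\|F_2\|+\gamma\sqrt n+\|E^k\|\big)\le34c^3\gamma n\sigma^2+2c\,\|E^k\| .$$

Let $\beta=1/(4c)$ and $\gamma^*=1/(272c^4n\sigma^2)$. If $\gamma\le\gamma^*$ and $\|E^k\|\le\beta^2$, each of the last two terms is at most $\beta/2$. The step is then accepted, and $\|E^{k+1}\|\le\beta^2$. So a run with $\gamma\le\gamma^*$ is never restarted.

The runs therefore use $\gamma=2^{-i}$ for $i=1,\dots,j$, where $2^j<2/\gamma^*$. Run $i$ solves at most $2^i\lceil\ln(1/\varepsilon)\rceil$ systems. The total is at most $(4/\gamma^*)\lceil\ln(1/\varepsilon)\rceil$. □

*Remark 5.1.* The algorithm uses neither $\kappa$ nor $\sigma$. The problem may have an unbounded solution set and no strictly feasible point, as in [24, Theorem 5.1]. If a valid $\sigma$ is known, one can apply the algorithm to $Q/\sigma$ with tolerance $\varepsilon/\sigma^2$ and multiply the output by $\sigma$. This takes $O((1+\kappa)^2n\lceil\log(\sigma/\varepsilon)\rceil)$ systems. It leaves a gap of at most $n\varepsilon$ and a residual of at most $\varepsilon(\|I-L(I)\|+\|Q\|)$. By Theorem 2.2(ii) and Proposition 5.1(i), Theorem 5.1 applies to every GUS map with a Lipschitzian solution.

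We finish this section with the two-sided multiplication $L(X)=AXA^T$ on one block. It is GUS when $A+A^T\succ0$ (see [9]). It need not be monotone: if $A$ is the plane rotation by $\alpha\in(\pi/4,\pi/2)$ and $X=\operatorname{diag}(1,-1)$, then $\langle X,L(X)\rangle=2\cos2\alpha<0$.

THEOREM 5.2. *Let $\mathcal S$ have one block, and let $L(X)=AXA^T$, where $A$ is real and $A+A^T\succ0$. Choose $\alpha\in[0,\pi/2)$ such that $|\arg z^*Az|\le\alpha$ for all complex vectors $z\ne0$. Then $L$ is* SP, *so the solution of (1.1) is Lipschitzian in $Q$. Moreover, $L$ is* SP$_*(\kappa)$ *with*

$$\kappa=\frac{\sin\alpha}{2(1-\sin\alpha)},$$

*independently of $n$.*

*Proof.* We have $L_g(H)=BHB^T$, where $B=g^TAg$ satisfies the same hypotheses as $A$. For the stated $\kappa$, the bound in (5.1) is $1/\cos\alpha$. It therefore suffices to show that $\|(I+B\otimes B)^{-1}\|_2\le1/\cos\alpha$.

If $\operatorname{Re}\zeta\ge0$, the numerical range of $\zeta B$ lies in the sector $|\arg w|\le\pi/2+\alpha$. The distance from $-1$ to this sector is $\cos\alpha$, so $\|(I+\zeta B)^{-1}\|_2\le1/\cos\alpha$. Substituting $\zeta=(1-w)/(1+w)$, we see that

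$$f(w)=(1+w)\big[(1+w)I+(1-w)B\big]^{-1}=\sum_{j\ge0}C_jw^j$$

is analytic near the closed unit disc and has norm at most $1/\cos\alpha$ on the disc.

The matrix-valued von Neumann inequality [19] states that $\|\sum_jC_j\otimes T^j\|_2\le\max_{|w|\le1}\|f(w)\|_2$ whenever $\|T\|_2\le1$. Take $T=(I-B)(I+B)^{-1}$, which is a contraction because $B+B^T\succ0$. Since $I-T=B(I+T)$ and $I+T$ is invertible, the sum equals $(I+B\otimes B)^{-1}$. Thus $L$ is SP$_*(\kappa)$.

Now suppose that $X\ne0$ and $(X,L(X))\in\mathcal N$. Then $\langle X,L(X)\rangle=-\Lambda(X,L(X))$, and (1.2) forces $XL(X)$ to be nilpotent. Choose an orthonormal basis in which $X=\operatorname{diag}(X',0)$ with $X'$ nonsingular. Then $XL(X)$ is block triangular with leading block $X'A_{11}X'A_{11}^T$. This block is nonsingular because $A_{11}+A_{11}^T\succ0$, a contradiction. Hence $L$ is SP. □

## 6. Examples.

Both examples have one block of order two.

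*Example 6.1.* The two conditions in Theorem 2.2(i) and (ii) differ only in whether Jordan blocks are allowed. Let

$$L(X)=AX+XA^T,\qquad A=\begin{pmatrix}0&1\\-1&1\end{pmatrix}.$$

The eigenvalues of $A$ have positive real parts and $A+A^T\succeq0$, so $L$ is GUS [8]. For $X=\operatorname{diag}(1,0)$, the product $XL(X)$ is nonzero and nilpotent. Hence the solution is not Lipschitzian in $Q$, in agreement with [1].

*Example 6.2.* Let $G=\operatorname{diag}(1,6)$, $v=(1,-2)^T$ and

$$L(X)=GXG+sG,\qquad s=26\,v^TXv .$$

This map is SP. Indeed, the eigenvalues of $XL(X)$ are $x_i(x_i+s)$, where the $x_i$ are the eigenvalues of $G^{1/2}XG^{1/2}$. If they are all nonpositive, then $sX\preceq0$. This gives $s^2=26s\,v^TXv\le0$, so $s=0$ and then $X=0$.

On the other hand,

$$X=\begin{pmatrix}3&2\\2&1\end{pmatrix}\quad\text{gives}\quad Y:=L(X)+6X=\begin{pmatrix}-5&24\\24&-114\end{pmatrix},\quad XY=\begin{pmatrix}33&-156\\14&-66\end{pmatrix}.$$

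The product has trace $-33$ and determinant $6$, so its eigenvalues are distinct and negative. By Lemma 2.1, the map $L+6I$ is not SP$_0$, and hence not GUS. Rescaling $L$ gives the same failure for any prescribed positive regularization parameter. For the LCP, by contrast, adding a positive multiple of $I$ turns every P$_0$ matrix into a P matrix, and the path in [24] rests on this fact.

The example also separates strong regularity from nonsingularity of generalized Jacobians. Let $\Pi(Z)=Z_+$, and let $\partial\Pi$ be its Clarke Jacobian [5]. Since $(X,Y/7)\in\mathcal D$, Theorem 2.1 gives $Z_1,Z_2$ with

$$\Pi(Z_1)-\Pi(Z_2)=X,\qquad Z_1-Z_2=H/7,\qquad H=X-L(X).$$

By homogeneity, $\partial\Pi(Z)\subseteq\partial\Pi(0)$ for all $Z$. The mean value theorem therefore gives $\Omega_0\in\partial\Pi(0)$ with $\Omega_0H=7X$. The convex set $\partial\Pi(0)$ contains $0$, so it contains $\Omega=\Omega_0/7$. Then $H\ne0$ and $(L\Omega+I-\Omega)H=0$. Yet the solution $0$ of (1.1) with $Q=0$ is strongly regular, because $L$ is SP. For KKT systems at local minimizers, the two properties are equivalent [22].

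## 7. Final remarks.

The differences of complementary semidefinite pairs are the pairs whose product is similar to a negative semidefinite matrix. This fact, with the description of the closure, gives exact criteria for global uniqueness, convexity of solution sets, Lipschitz stability and strong regularity. It also places all GUS maps within reach of path-following.

The iteration bound counts linear systems solved in exact arithmetic. As for the LCP, the handicap may be exponentially large in the input length, and the criteria are not claimed to be efficiently checkable. We prove no rate for GUS maps in general. Two questions remain open: whether the results extend to all symmetric cones, and whether some other regularization handles every SP$_0$ problem with a nonempty bounded solution set.

## REFERENCES

[1] R. Balaji, T. Parthasarathy, D. Sampangi Raman, and V. Vetrivel, *On the Lipschitz continuity of the solution map in semidefinite linear complementarity problems,* Math. Oper. Res., 30 (2005).

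[2] X. Chen and H. D. Qi, *Cartesian P-property and its applications to the semidefinite linear complementarity problem,* Math. Programming, 106 (2006).

[3] X. Chen and P. Tseng, *Non-interior continuation methods for solving semidefinite complementarity problems,* Math. Programming, 95 (2003).

[4] C. B. Chua and P. Yi, *A continuation method for nonlinear complementarity problems over symmetric cones,* SIAM J. Optim., 20 (2010).

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis,* Wiley, New York, 1983.

[6] R. W. Cottle, J. S. Pang, and R. E. Stone, *The Linear Complementarity Problem,* Academic Press, Boston, 1992.

[7] C. Ding, D. Sun, and J. J. Ye, *First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints,* Math. Programming, 147 (2014).

[8] M. S. Gowda and Y. Song, *On semidefinite linear complementarity problems,* Math. Programming, 88 (2000).

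[9] M. S. Gowda, Y. Song, and G. Ravindran, *On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems,* Linear Algebra Appl., 370 (2003).

[10] M. S. Gowda and R. Sznajder, *Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras,* Math. Oper. Res., 31 (2006).

[11] G. Kempf and L. Ness, *The length of vectors in representation spaces,* in Algebraic Geometry, Lecture Notes in Math. 732, Springer-Verlag, Berlin, 1979.

[12] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems,* Lecture Notes in Comput. Sci. 538, Springer-Verlag, 1991.

[13] M. Kojima, S. Shindoh, and S. Hara, *Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices,* SIAM J. Optim., 7 (1997).

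[14] B. Kummer, *Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization,* J. Optim. Theory Appl., 70 (1991).

[15] Z. Y. Luo and N. H. Xiu, *Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones,* Sci. China Ser. A, 52 (2009).

[16] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems,* preprint, arXiv:2611.07815, 2026.

[17] J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets,* preprint, 2025.

[18] J. S. Pang, D. Sun, and J. Sun, *Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems,* Math. Oper. Res., 28 (2003).

[19] V. Paulsen, *Completely Bounded Maps and Operator Algebras,* Cambridge University Press, Cambridge, 2002.

[20] F. A. Potra and R. Sheng, *A large-step infeasible-interior-point method for the $P_*$-matrix LCP,* SIAM J. Optim., 7 (1997).

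[21] S. M. Robinson, *Strongly regular generalized equations,* Math. Oper. Res., 5 (1980).

[22] D. Sun, *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications,* Math. Oper. Res., 31 (2006).

[23] W. H. Yang and X. M. Yuan, *The GUS-property of second-order cone linear complementarity problems,* Math. Programming, 141 (2013).

[24] Y. B. Zhao and D. Li, *A globally and locally superlinearly convergent non-interior-point algorithm for $P_0$ LCPs,* SIAM J. Optim., 13 (2003).
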